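# The number of units needed to evaluate all feature subsets in clustering

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In feature selection for clustering, a subset of the $m$ variables is scored by the total dissimilarity, on those variables, between $n$ units and their closest centre out of $r$. This paper asks how many units must be kept, with weights, to preserve the scores of all subsets within a factor $1\pm\varepsilon$. Suppose that the dissimilarity of each variable is a metric or a squared metric. For fixed $r\ge2$ and $\varepsilon$, the worst-case answer is $m^{\lfloor\log_2(r+1)\rfloor}$ up to a factor $O(\log^4 m)$, however large $n$ is. The lower bound already holds for binary data and given centres. The upper bound is attained by a sampling method and, for numerical and categorical variables, it holds for all centres at once. For binary data and centres we remove the logarithmic factor. By contrast, arbitrary dissimilarities can require $\binom mr$ units.

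**KEYWORDS**
Feature selection; cluster analysis; data aggregation; coresets; Reed–Muller codes

## 1. Introduction

Variables that carry no information about group membership can hide the clusters of a data-set. Benati, García, and Puerto (2017) model their removal as the $q$-variable selection problem: given $n$ units, $m$ variables and $r$ tentative centres, choose the $q$ variables that minimise the total dissimilarity between the units and their closest centres. Their integer programmes grow with $n$, and their heuristics scan all units at every iteration. The problem must also be solved repeatedly, because $q$ is unknown. It is natural to ask whether the units can be replaced, once and for all, by a small weighted subset on which every set of variables has nearly the same score. A uniform sample does not suffice, since the score of a good set may come from very few units. Three lines of earlier work come close to this question.

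The first is exact aggregation. Equal distances can be merged in the $p$-median problem (AlBdaiwi, Ghosh, & Goldengorin, 2011), and the radius formulations of Benati and García (2014) and Benati et al. (2017) do the same for variable selection. The saving depends on ties in the data, and these formulations retain every unit.

The second is the theory of coresets, which are weighted subsets that preserve the clustering cost of all choices of centres (Feldman & Langberg, 2011; Langberg & Schulman, 2010; see Hu, Huang, Li, and Xu, 2026, for recent bounds). There the distance is fixed in advance, and building one coreset for each set of variables multiplies the size by $2^m$. Braverman, Jiang, Krauthgamer, and Wu (2021) allow missing values, but the missing coordinates are part of the data and are not chosen afterwards.

The third is the model of Cormode, Dickens, and Woodruff (2021), in which a set of columns is revealed after the data have been summarised. They prove that summaries for distinct counts and several other frequency statistics need $2^{\Omega(m)}$ space. Clustering is one of their motivations, but their bounds do not concern its cost.

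In this paper we show that, for dissimilarities that are metrics or squared metrics, polynomially many units suffice when $r$ is fixed, and that the exact exponent of $m$ is
$$\ell=\lfloor\log_2(r+1)\rfloor .$$
Up to logarithmic factors, the number of units is thus linear in $m$ for two centres, quadratic for three to six, and cubic for seven to fourteen. For fixed $r$, Theorem 1 gives the lower bound $\Omega(m^\ell)$ and Theorem 3 gives the upper bound $O(m^\ell\varepsilon^{-2}\log^4(m/\varepsilon))$. We know of no published bound for this problem that is polynomial in $m$ and independent of $n$.

The main step shows that a unit carrying a large share of some score can be separated from almost all other units by a polynomial of degree $\ell$ over the field with two elements. Low-degree polynomials have been used before to sparsify constraint satisfaction problems (Jansen & Pieterse, 2019; Khanna, Putterman, & Sudan, 2024, 2025). Other borrowed ideas are credited where they are used.

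The second part of the paper treats binary data and centres. Using the code sparsifiers of Basu, Kothari, Meka, and Tudose (2026), we show that the worst case is exactly $\Theta(m^\ell)$ for fixed $r$ and $\varepsilon$.

## 2. Problem formulation

Let $U=\{1,\dots,n\}$, $V=\{1,\dots,m\}$ and $R=\{1,\dots,r\}$ index the units, variables and centres, with $r\ge2$. Variable $j$ takes values in a set $X_j$ with dissimilarity $\delta_j$. Except in Theorem 1(b), we assume that $\rho_j=\sqrt{\delta_j}$ is a metric. This holds whenever $\delta_j$ is a metric or a squared metric.

We write $[\,\cdot\,]$ for the indicator of a condition. A variable is *numerical* if $X_j=\mathbb R$ and $\delta_j(a,b)=|a-b|^p$ for some $0<p\le2$. It is *categorical* if $\delta_j(a,b)=[a\ne b]$, and *binary* if in addition $X_j=\{0,1\}$.

The units $s_i$ and the centres $C=(c_1,\dots,c_r)$, which need not be distinct, are points of $\prod_jX_j$, and $d_{ijk}=\delta_j(s_{ij},c_{kj})$. For variable weights $z\in\mathbb R^m_+$, let
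$$\delta_z(x,y)=\sum_jz_j\delta_j(x_j,y_j),\qquad D_i(z,C)=\min_k\delta_z(s_i,c_k),\qquad D(z,C)=\sum_iD_i(z,C).$$
When $z$ is the incidence vector of $Q\subseteq V$, this is the objective function $D(Q)$ of the $q$-variable selection problem. The triangle inequality for the $\rho_j$ gives
$$\delta_z(x,y)\le2\delta_z(x,x')+2\delta_z(x',y).\tag{1}$$

For unit weights $\omega\in\mathbb R_+^n$, let $D^\omega=\sum_i\omega_iD_i$. The problem is the following.

**[unit aggregation]:** Given the data, the centres $C$ and $0<\varepsilon<1$, find $\omega\ge0$ with few non-zero entries such that
$$|D^\omega(z,C)-D(z,C)|\le\varepsilon D(z,C)\qquad\text{for all }z\ge0.\tag{2}$$

We call such an $\omega$ an *$\varepsilon$-aggregation for $C$*. Its *size* is its number of non-zero entries. Throughout,
$$\ell=\lfloor\log_2(r+1)\rfloor,\qquad\Lambda=\sum_{h=0}^{\ell}\binom mh(r-1)^h .$$
Note that $r+2\le2^{\ell+1}$ and $\max\{m,r\}\le\Lambda\le(mr)^\ell$.

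We begin with the lower bound. It embeds conjunctions, a known obstacle to sparsification (Filtser & Krauthgamer, 2017), in the objective function.

**Theorem 1:** *(a) Let $1\le q\le m/2$ and $h=\min\{q,\ell\}$. There are binary data and centres for which every $\varepsilon$-aggregation has size at least $\lfloor m/(2h)\rfloor^h$, even if (2) is required only for sets of $q$ variables.*

*(b) If the $d_{ijk}$ are arbitrary non-negative numbers and $m\ge r$, then size $\binom mr$ can be necessary, even for sets of $r$ variables.*

**Proof:** (a) Take $h$ disjoint groups of $\lfloor m/(2h)\rfloor$ variables. On the other variables, of which there are at least $q$, all units and centres are zero. There is one unit for each set $J$ consisting of one variable from every group, namely its incidence vector. The centres are the incidence vectors of the unions of fewer than $h$ groups. There are $2^h-1\le r$ of them, and we repeat one to obtain $r$.

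Let $Q_J$ consist of $J$ and $q-h$ zero variables. On $J$, the centres display every binary pattern except the all-ones pattern, and only unit $J$ displays that pattern. So unit $J$ alone contributes to $D(Q_J)$, and it must be kept.

(b) Take one unit $i$ for each set $J=\{j_1<\dots<j_r\}$, with $d_{ijk}=[j=j_k]$. Its contribution to $D(Q)$ is $[J\subseteq Q]$, so it alone contributes when $Q=J$. □

The obstacle in (a) is not specific to weighted subsets. Every subfamily of these units is a data-set, and it is identified by which values $D(Q_J)$ are positive. Hence, for fixed $r$, a summary of any kind needs $\Omega(m^h)$ bits in the worst case.

### 2.1. Isolating a unit from $r$ patterns

Polynomials are taken over the two-element field $\mathbb F_2$. Call a non-empty set $Z\subseteq\mathbb F_2^h$ *balanced* if every polynomial of degree at most $\ell$ sums to zero over $Z$. The next lemma is classical.

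**Lemma 1:** *(a) A balanced set has at least $2^{\ell+1}$ points. If it has exactly that many, it is an affine subspace.*

*(b) If $Y\subseteq\mathbb F_2^h$, $|Y|\le r$ and $y\notin Y$, then some polynomial of degree at most $\ell$ vanishes on $Y$ and equals 1 at $y$.*

**Proof:** Part (a) is the description of the minimum-weight words in the dual of the Reed–Muller code of order $\ell$ (MacWilliams & Sloane, 1977, Chapter 13). We recall the reason for the bound. If $|Z|<2^{\ell+1}$, repeatedly split the set on a non-constant coordinate and keep a smallest side. After at most $\ell$ splits one point remains, so the product of the corresponding literals sums to 1 over $Z$.

If (b) failed, evaluation at $y$ would be a linear combination of evaluations at points of $Y$. Then $Y\cup\{y\}$ would contain a balanced set, although it has fewer than $2^{\ell+1}$ points. □

To apply the lemma to general data, we round each variable separately. Let $A_j$ be a set of at most $r$ observed values of variable $j$ that minimises
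$$E_j=\sum_i\min_{a\in A_j}\delta_j(s_{ij},a),$$
and let $\hat s_{ij}$ be a point of $A_j$ closest to $s_{ij}$. We write $\hat D_i$ and $\hat D$ for the costs of the rounded units $\hat s_i$.

A *test* is a $\{0,1\}$-valued function of a single variable. A *residue* is a set of the form
$$\{i\in U:\tau(\hat s_i)\notin Y\},$$
where $\tau=(\tau_1,\dots,\tau_r)$ is a list of tests and $Y\subseteq\{0,1\}^r$ has at most $r$ elements. Taking $Y=\emptyset$ shows that $U$ is a residue. Let $\kappa_i$ be the least cardinality of a residue containing $i$. A small $\kappa_i$ means that unit $i$ is easy to isolate. The next lemma bounds how often this happens, in the manner of the edge-strength bound of Benczúr and Karger (1996).

**Lemma 2:** $\sum_i1/\kappa_i\le\Lambda$.

**Proof:** Let $\mathcal C\subseteq\mathbb F_2^n$ be spanned by the vectors $(g(\hat s_i))_{i\in U}$, where $g$ depends on at most $\ell$ variables. Omit one value from each $A_j$. On the rounded data, every such $g$ is a sum of products of at most $\ell$ indicators $[x_j=a]$, with distinct variables and values that were not omitted. Hence $\dim\mathcal C\le\Lambda$.

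Let $\tau$ and $Y$ define a smallest residue containing $i$. Apply Lemma 1(b) with $y=\tau(\hat s_i)$ and compose the resulting polynomial with $\tau$. This gives a vector $v\in\mathcal C$ with $v_i=1$ whose support lies in the residue. Its number of non-zero entries therefore satisfies $|v|\le\kappa_i$.

Build a basis $\mathcal B$ of $\mathcal C$ by scanning its vectors in non-decreasing order of $|v|$ and keeping those independent of the earlier ones. The vector above is a sum of basis vectors with at most $\kappa_i$ non-zero entries each, and one of these is non-zero at $i$. Therefore
$$\sum_i\frac1{\kappa_i}\le\sum_{v\in\mathcal B}\ \sum_{i:v_i=1}\frac1{|v|}=|\mathcal B|\le\Lambda.\qquad\square$$

### 2.2. The share of a unit in the objective function

A score may involve all $m$ variables, with very different weights. Nevertheless, $r$ random tests detect any unit that has a large share of it.

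**Lemma 3:** *For all $i$, $z$ and $C$, $\ \hat D_i(z,C)\le4r^3\hat D(z,C)/\kappa_i$.*

**Proof:** Assume $\hat D_i>0$. Consider a centre $k$ and a variable $j$ with $L=\rho_j(\hat s_{ij},c_{kj})>0$. The numbers $\rho_j(\hat s_{ij},c_{k'j})$, $k'\ne k$, cut $[0,L]$ into at most $r$ intervals. Let $\theta$ be the midpoint of a longest one, and define
$$\tau_{jk}(x)=[\rho_j(\hat s_{ij},x_j)>\theta].$$
This test is 0 at $\hat s_i$ and 1 at $c_k$. Moreover, $\theta$ is at distance at least $L/(2r)$ from $\rho_j(\hat s_{ij},c_{k'j})$ for every $k'\in R$. By the triangle inequality,
$$\tau_{jk}(x)\ne\tau_{jk}(c_{k'})\quad\Longrightarrow\quad\delta_j(\hat s_{ij},c_{kj})\le4r^2\delta_j(x_j,c_{k'j}).\tag{3}$$

For each $k$, choose $j$ with probability $z_j\delta_j(\hat s_{ij},c_{kj})/\delta_z(\hat s_i,c_k)$ and put $\tau_k=\tau_{jk}$. The denominator is at least $\hat D_i$, so (3) gives
$$\Pr\{\tau_k(x)\ne\tau_k(c_{k'})\}\le4r^2\delta_z(x,c_{k'})/\hat D_i .$$

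Consider the residue defined by $\tau$ and $Y=\{\tau(c_1),\dots,\tau(c_r)\}$. It always contains $i$, because $\tau(\hat s_i)=0$ and $\tau_k(c_k)=1$ for every $k$. It contains a unit $i'$ only if some test separates $\hat s_{i'}$ from its closest centre, which has probability at most $4r^3\hat D_{i'}/\hat D_i$. Its expected cardinality is thus at least $\kappa_i$ and at most $4r^3\hat D/\hat D_i$. □

We return to the original data by the usual comparison with an approximate solution (Langberg & Schulman, 2010; Varadarajan & Xiao, 2012). The point here is that one rounding serves every $z$. With the convention $0/0=0$, let
$$\eta_i=\max_j\frac{\delta_j(s_{ij},\hat s_{ij})}{E_j},\qquad\sigma_i=8\eta_i+\frac{80r^3}{\kappa_i},\qquad S=\sum_i\sigma_i .$$

**Theorem 2:** *For all $i$, $z$ and $C$, $\ D_i(z,C)\le\sigma_iD(z,C)$. Moreover, $S\le81r^3\Lambda$.*

**Proof:** Let $e_j$ be the $j$th coordinate vector. Moving $c_{kj}$ to a closest observed value at most doubles its $\rho_j$-distance from any observed value. Hence $E_j\le4D(e_j,C)$. A sum of minima is at most the minimum of the sums, so
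$$\sum_i\delta_z(s_i,\hat s_i)=\sum_jz_jE_j\le4\sum_jz_jD(e_j,C)\le4D(z,C).$$
It follows that $\delta_z(s_i,\hat s_i)\le\eta_i\sum_jz_jE_j\le4\eta_iD$ and, by (1), that $\hat D\le10D$. By (1) and Lemma 3,
$$D_i\le2\delta_z(s_i,\hat s_i)+2\hat D_i\le\sigma_iD .$$
Finally, $\sum_i\eta_i\le m$, so Lemma 2 gives $S\le8m+80r^3\Lambda\le81r^3\Lambda$. □

### 2.3. A sampling method for unit aggregation

Theorem 2 suggests the following method, which uses neither the centres nor $q$.

**The Round-and-Sample Algorithm:**

- Step 1 (Rounding): Calculate the sets $A_j$, the rounded units and the numbers $\eta_i$.
- Step 2 (Isolation): Enumerate the residues and calculate $\kappa_i$, $\sigma_i$ and $S$.
- Step 3 (Sampling): Draw $N$ units independently, unit $i$ having probability $\sigma_i/S$.
- Step 4 (Weighting): Starting from $\omega=0$, add $S/(N\sigma_i)$ to $\omega_i$ for every draw of $i$.

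For fixed $r$ the method takes polynomial time. Step 1 can be done by enumeration. In Step 2 only the values of a test on $A_j$ matter, so there are $O(m^r)$ residues.

**Theorem 3:** *There is an absolute constant $K$ such that the following hold for*
$$N=\left\lceil Kr^6\Lambda\,\varepsilon^{-2}\ln^4(\Lambda/\varepsilon)\right\rceil .$$
*(a) For any given $C$, the output is an $\varepsilon$-aggregation for $C$ with probability at least $1/2$.*

*(b) If every variable is numerical or categorical, then with probability at least $1/2$ the output is an $\varepsilon$-aggregation for all $C$ simultaneously.*

A union bound over the $2^m$ sets of variables would lose a factor $m$ and give the wrong exponent. Instead, we approximate each score by sampling its variables and then apply chaining, following the scheme of Rudelson and Vershynin (2008). This requires control of the individual terms $z_jd_{ijk}$, which the next lemma provides. Sampling coordinates by their share of the distance between two centres also appears in Herold, Nanongkai, Spoerhase, Varma, and Wu (2025).

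**Lemma 4:** *Let $D(z,C)=1$ and $a_{ik}=\delta_z(s_i,c_k)$. There is a positive probability vector $\pi$ on $V$ such that*
$$z_jd_{ijk}\le8r^2\pi_j(\sigma_i+a_{ik})\qquad\text{for all }i,j,k.$$

**Proof:** Let $k(i)$ be a centre closest to $i$ and let $b_j=\sum_id_{i,j,k(i)}$, so that $\sum_jz_jb_j=1$. Define
$$\beta_j=z_jb_j+\frac1m,\qquad\beta_j^{kk'}=\frac{z_j\delta_j(c_{kj},c_{k'j})}{\delta_z(c_k,c_{k'})}.$$
Fix $i,j,k$ and increase $z_j$ by $z_j/\beta_j$. Keeping the old assignment shows that the new total cost is at most 2. By Theorem 2, some centre $k'$ satisfies $a_{ik'}+z_jd_{ijk'}/\beta_j\le2\sigma_i$. Applying (1) twice,
$$z_jd_{ijk}\le2z_jd_{ijk'}+2\beta_j^{kk'}\delta_z(c_k,c_{k'})\le4\sigma_i\beta_j+4\beta_j^{kk'}(a_{ik}+2\sigma_i).$$
This is at most $8(\beta_j+\beta_j^{kk'})(\sigma_i+a_{ik})$. Take $\pi_j$ proportional to $\beta_j+\sum_{k<k'}\beta_j^{kk'}$. These numbers sum to at most $2+\binom r2\le r^2$, which proves the claim. □

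Call $(z,C)$ *admissible* if $D(z,C)=1$, where $C$ is the given list in case (a) and is arbitrary in case (b). For a sample $i_1,\dots,i_N$, let $\mathcal F$ be the set of vectors $f$ with
$$f_t=\sqrt{D_{i_t}(z,C)/\sigma_{i_t}},\qquad t=1,\dots,N,$$
for admissible $(z,C)$. By Theorem 2, $\mathcal F\subseteq[0,1]^N$. In the rest of this subsection, all implied constants are absolute.

**Lemma 5:** *Let $N\ge\max\{m,r\}$ and $1/N\le\alpha\le1$. In both cases, $\mathcal F$ can be covered by $\exp(O(r^3\alpha^{-2}\ln^2N))$ balls of radius $\alpha$ in the maximum norm.*

**Proof:** If $\bar\mu$ is the mean of $T$ independent copies of a variable in $[0,M]$ with expectation $\mu$, then
$$\Pr\{|\sqrt{\bar\mu}-\sqrt\mu|\ge\lambda\}\le2e^{-T\lambda^2/M}.\tag{4}$$
This follows from Theorem 1 of Hoeffding (1963), since the relative entropy between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$.

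Fix an admissible pair and its vector $f$. Draw $T=\lceil128r^2\alpha^{-2}\ln(4Nr)\rceil$ variables $j_1,\dots,j_T$ independently from the distribution $\pi$ of Lemma 4. Put
$$\mu_{tk}=\frac{a_{i_tk}}{\sigma_{i_t}},\qquad\bar\mu_{tk}=\sum_{h=1}^T\frac{u_h\,d_{i_tj_hk}}{\sigma_{i_t}},\qquad u_h=\frac{z_{j_h}}{T\pi_{j_h}}.$$
Apply (4) with $M=8r^2(1+\mu_{tk})$ and $\lambda=\frac\alpha4\sqrt{1+\mu_{tk}}$. By the union bound, some outcome satisfies
$$|\sqrt{\bar\mu_{tk}}-\sqrt{\mu_{tk}}|\le\tfrac\alpha4(1+\sqrt{\mu_{tk}})\qquad\text{for all }t,k.$$
The resulting upper and lower bounds on $\sqrt{\bar\mu_{tk}}$ increase with $\mu_{tk}$. Since $\min_k\mu_{tk}=f_t^2\le1$, we obtain $|\sqrt{\min_k\bar\mu_{tk}}-f_t|\le\alpha/2$. In particular, $\min_k\bar\mu_{tk}<3$.

Let $\zeta=\alpha^2/(4T)$ and $G=\{0,\zeta,\dots,\lceil3/\zeta\rceil\zeta\}$. Replace each term of each $\bar\mu_{tk}$ by the largest element of $G$ not exceeding it. Every sum either stays at least 3 or decreases by at most $\alpha^2/4$. So the square root of the minimum changes by at most $\alpha/2$, and the rounded terms determine a vector within $\alpha$ of $f$.

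It remains to count the rounded arrays. For each of the $rT$ pairs $(h,k)$, the $N$ rounded terms are determined by $j=j_h$ and by the outcomes of the $H=N|G|=N^{O(1)}$ comparisons
$$u\,\delta_j(s_{i_tj},c)\ge g\,\sigma_{i_t},\qquad t\le N,\ g\in G,$$
where $u=u_h$ and $c=c_{kj}$.

- If $c$ is given, there are at most $H+1$ outcomes as $u$ varies.
- If $j$ is categorical, the values of $c$ have at most $N+1$ different behaviours on the sample, each with at most $H+1$ outcomes.
- If $j$ is numerical and $u>0$, the comparisons read $|s_{i_tj}-c|\ge(g\sigma_{i_t})^{1/p}u^{-1/p}$. They are determined by the position of the point $(c,u^{-1/p})$ relative to $2H$ lines, so there are $O(H^2)$ outcomes. The case $u=0$ adds one.

As $m\le N$, there are $N^{O(rT)}$ arrays in total. □

**Proof of Theorem 3:** If $D(z,C)=0$, then $D^\omega(z,C)=0$. By homogeneity in $z$, it is enough to bound $\Delta=\sup|D^\omega(z,C)-1|$ over the admissible pairs. The estimate $D^\omega=\frac SN\sum_tf_t^2$ is unbiased and at most $S$, so $\mathbb E\Delta$ is finite.

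We use two standard facts about independent random signs $\xi_t$ (Boucheron, Lugosi, & Massart, 2013). The first is the symmetrisation inequality
$$\mathbb E\Delta\le\frac{2S}N\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_t\xi_tf_t^2\Big|.$$
The second is that $\mathbb E\max_{v\in W}|\sum_t\xi_tv_t|\le\sqrt{2\ln(2|W|)}\max_{v\in W}\|v\|_2$ for every finite set $W$.

Fix the sample and let $B=\sup_{f\in\mathcal F}\|f\|_2^2\le\frac NS(1+\Delta)$. For $h=1,\dots,h^*=\lfloor\log_2N\rfloor$, Lemma 5 gives a $2^{1-h}$-net $\mathcal F_h\subseteq\mathcal F$ in the maximum norm with $\ln|\mathcal F_h|=O(r^34^h\ln^2N)$. Let $f^{(h)}$ be a point of $\mathcal F_h$ closest to $f$, and let $f^{(0)}=0$. With squares taken coordinatewise,
$$\|(f^{(h)})^2-(f^{(h-1)})^2\|_2\le2\sqrt B\,\|f^{(h)}-f^{(h-1)}\|_\infty\le12\cdot2^{-h}\sqrt B .$$
By the second fact, each of these $h^*$ differences contributes $O(\sqrt{r^3B}\ln N)$ to the expected supremum. The remainder satisfies $\|f^2-(f^{(h^*)})^2\|_1\le2N\cdot2^{1-h^*}\le8$.

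Averaging over the sample and using Jensen's inequality, we obtain
$$\mathbb E\Delta=O\big(\gamma^2+\gamma\sqrt{1+\mathbb E\Delta}\big),\qquad\gamma^2=\frac{r^3S\ln^4N}N .$$
Since $S\le81r^3\Lambda$ and $r\le\Lambda$, a large enough $K$ makes $\gamma/\varepsilon$ as small as we wish. Then $\mathbb E\Delta\le\varepsilon/2$, and Markov's inequality completes the proof. □

### 2.4. Consequences for the $q$-variable selection problem

An $\varepsilon$-aggregation turns an instance into a smaller one with dissimilarities $\omega_id_{ijk}$, to which the formulations and heuristics of Benati et al. (2017) apply unchanged. By (2), an optimal set for the smaller instance is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the original optimum. This holds for every $q$ and under any side constraints on the selected variables alone, such as conflicts between correlated variables. In case (b) of Theorem 3, it also holds when the centres are optimised over $\prod_jX_j$.

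If a single value of $q$ is of interest, the exponent is again determined.

**Corollary 1:** *Fix $r$ and $\varepsilon$, and let $1\le q\le m/2$ and $h=\min\{q,\ell\}$. For given centres, the worst-case number of units needed to satisfy (2) for all sets of $q$ variables is $\Omega(m^h)$ and $O(m^h\log^4m)$.*

**Proof:** The lower bound is Theorem 1(a), and the upper bound for $q\ge\ell$ is Theorem 3(a). For $q<\ell$, the vector $(D(Q))_{|Q|=q}$ is a non-negative combination of $n$ vectors of dimension $\binom mq$, one for each unit. By Carathéodory's theorem for cones, at most $\binom mq$ of them represent it exactly. □

## 3. Unit aggregation with binary data

In this section all units and centres lie in $\{0,1\}^m$. We use the following result, which builds on Reis and Rothvoss (2026) and removes the logarithmic factors from the bound of Khanna et al. (2024).

**[code sparsification]** (Basu et al., 2026): For every linear subspace $\mathcal C\subseteq\mathbb F_2^n$ and $0<\varepsilon'<1$, there is $\omega\ge0$ with $O(\dim\mathcal C/\varepsilon'^2)$ non-zero entries such that
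$$\Big|\sum_{i:v_i=1}\omega_i-|v|\Big|\le\varepsilon'|v|\qquad\text{for all }v\in\mathcal C.\tag{5}$$

To apply it, we first reduce to scores that involve few variables. We then write each such score as a linear combination of the numbers $|v|$.

### 3.1. Reduction to few variables

**Lemma 6:** *For every $z$, $C$ and integer $t\ge1$, there is a random vector $z'\ge0$ with at most $2^rt$ non-zero entries such that, for all $i$,*
$$(1-2r/\sqrt t)\,D_i(z,C)\le\mathbb ED_i(z',C)\le D_i(z,C).$$

**Proof:** Group the variables by their pattern $(c_{1j},\dots,c_{rj})$. From each group $G$ of total weight $W_G>0$, draw $t$ variables independently with probabilities $z_j/W_G$. Each draw adds $W_G/t$ to the corresponding entry of $z'$.

Put $a_k=\delta_z(s_i,c_k)$ and $a'_k=\delta_{z'}(s_i,c_k)$. Then $\mathbb Ea'_k=a_k$, which gives the upper bound.

Let $k$ minimise $a_k$, fix $k'\ne k$ and put $\mu=a_{k'}-a_k\ge0$. Only groups on which $c_k$ and $c_{k'}$ differ contribute to $a'_{k'}-a'_k$. Their total weight is $\delta_z(c_k,c_{k'})\le2a_k+\mu$. A draw from such a group contributes $-W_G/t$ with some probability $p_G$, and $W_G/t$ otherwise, where $\sum_GW_Gp_G\le a_k$. The variance of $a'_{k'}-a'_k$ is therefore at most $4\sum_GW_G^2p_G/t\le4(2a_k+\mu)a_k/t$. It follows that
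$$\mathbb E(a'_{k'}-a'_k)^2\le(\mu+3a_k/\sqrt t)^2,$$
and hence
$$\mathbb E(a'_k-a'_{k'})_+=\tfrac12\big(\mathbb E|a'_{k'}-a'_k|-\mu\big)\le2a_k/\sqrt t .$$
The lower bound follows from $\min_{k'}a'_{k'}\ge a'_k-\sum_{k'\ne k}(a'_k-a'_{k'})_+$. □

### 3.2. From polynomials to scores

**Lemma 7:** *Let $Y\subseteq\mathbb F_2^h$ with $1\le|Y|\le r$, and let $I$ be the space of polynomial functions of degree at most $\ell$ that vanish on $Y$. Suppose that $g:\mathbb F_2^h\to[0,1]$ vanishes on $Y$ and is invariant under every translation that preserves $Y$. Then there are real numbers $\lambda_P$ with*
$$g(x)=\sum_{P\in I}\lambda_P[P(x)=1],\qquad\sum_{P\in I}|\lambda_P|\le2^{h+1}.$$

**Proof:** Call $x$ and $y$ equivalent if $P(x)=P(y)$ for all $P\in I$. By Lemma 1(b), $Y$ is one equivalence class.

Suppose that two distinct points $x,y\notin Y$ are equivalent. On polynomials of degree at most $\ell$, the sum of the evaluations at $x$ and $y$ is then a linear combination of evaluations at points of $Y$. So $Y\cup\{x,y\}$ contains a balanced set. Since $r+2\le2^{\ell+1}$, Lemma 1(a) shows that $Y\cup\{x,y\}$ is itself an affine subspace. Translation by $x+y$ preserves this subspace and exchanges $x$ and $y$. It therefore preserves $Y$, and $g(x)=g(y)$.

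Thus $g$ is constant on classes. For $y\notin Y$ we have $\sum_{P\in I}(-1)^{P(y)}=0$, so the indicator of the class of $y$ is
$$\frac1{|I|}\sum_{P\in I}(-1)^{P(x)+P(y)}=-\frac2{|I|}\sum_{P\in I}(-1)^{P(y)}[P(x)=1].$$
The absolute values of these coefficients sum to 2, and there are at most $2^h$ classes. □

**Theorem 4:** *For fixed $r$ and $\varepsilon$, every binary data-set has a weight vector of size $O(m^\ell)$ that is an $\varepsilon$-aggregation for all binary centres simultaneously. This order is optimal.*

**Proof:** Let $t=\lceil36r^2/\varepsilon^2\rceil$, $T=2^rt$ and $\varepsilon'=2^{-T-2}\varepsilon/3$. Let $\mathcal C$ consist of the vectors $(P(s_i))_{i\in U}$ with $\deg P\le\ell$. Its dimension is $O(m^\ell)$, so some $\omega$ of size $O(m^\ell)$ satisfies (5).

First let $z$ have $T'\le T$ non-zero entries, labelled $z_1\ge\dots\ge z_{T'}>0$. Let $Y_h$ be the projection of the centres onto the first $h$ variables. Put $f_0=0$ and
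$$f_h(x)=\min_k\sum_{j\le h}z_j[x_j\ne c_{kj}],\qquad g_h=\frac{f_h-f_{h-1}}{z_h}.$$
Then $D_i(z,C)=\sum_hz_hg_h(s_i)$. The function $g_h$ takes values in $[0,1]$ and vanishes on $Y_h$. A translation preserving $Y_h$ also preserves its projection onto the first $h-1$ variables, so it leaves $f_h$ and $f_{h-1}$ unchanged. Lemma 7 therefore applies to $g_h$.

A unit whose projection is outside $Y_h$ costs at least $z_h$. Hence a polynomial in the first $h$ variables that vanishes on $Y_h$ is non-zero on at most $D/z_h$ units. By (5) and Lemma 7,
$$|D^\omega-D|\le\sum_{h=1}^{T'}z_h\,2^{h+1}\varepsilon'\frac D{z_h}\le\frac\varepsilon3D .$$

For general $z$, apply this inequality to the vector $z'$ of Lemma 6 and take expectations. That lemma holds unit by unit, so it applies to both $D$ and $D^\omega$. As $2r/\sqrt t\le\varepsilon/3$,
$$(1-\varepsilon/3)^2D(z,C)\le D^\omega(z,C)\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,D(z,C),$$
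which implies (2). Optimality follows from Theorem 1(a) with $q=\ell$. □

The same order holds for categorical variables with a bounded number of levels: replace each variable by the indicators of its levels and halve the weights. The constant in Theorem 4 is exponential in $1/\varepsilon^2$, so Theorem 3 remains the better bound at high accuracy.

## 4. Conclusions

With metric or squared metric dissimilarities, all subsets of variables can be evaluated approximately on one weighted sample whose size does not depend on $n$. For fixed $r$ and accuracy, the exponent of $m$ in that size is exactly $\lfloor\log_2(r+1)\rfloor$, whereas it is at least $r$ for arbitrary dissimilarities. The exponent increases at $r=2^h-1$, the first value at which the centres can absorb all but one of the patterns of $h$ binary variables.

Some questions are left open. We have not shown whether the logarithmic factor can be removed for numerical data, and we do not claim that the dependence on $r$ or $\varepsilon$ is optimal. Constraints on the assignment, such as balanced clusters or trimmed outliers, are not covered. Finally, the bounds are worst-case, and the sample sizes needed on real data remain to be tested.
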